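# Sharp Limits of a Guaranteed-Performance Filter for Inertial Navigation and Bias Estimation

Claude

*Autonomous unpublished manuscript*

**Abstract.** The navigation filter of Ludher, Tawhid and Hashim confines the attitude and position errors to prescribed funnels. This paper determines what the funnels imply for its velocity and accelerometer bias errors. The model is noise-free, the gains are arbitrary positive constants, and the attitude error is assumed to stay in a funnel that eventually excludes half-turns.

With the original funnels, the worst ultimate value of both errors over bounded motions of angular speed at most $\omega$ has exact order $\omega^5$ as $\omega\to\infty$. This order is reached from arbitrarily small initial errors. Among regular position funnels, the filter converges on all bounded motions if and only if the funnel closes and has infinite area. For almost every initial estimate, that area also bounds the convergence rate, with a sharp constant. One extra factor in the bias law gives exponential convergence for every regular closing funnel.

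## I. Introduction

An aided inertial navigation filter reconstructs attitude, position, velocity and sensor biases from an inertial measurement unit and known features. The features reveal the pose directly, so the main task is to recover the remaining quantities. Ludher, Tawhid and Hashim [1] proposed a filter on $\mathbb{SE}_2(3)$ that uses the prescribed performance transformation of [2] to keep the pose error in a shrinking set, called a funnel as in [3]. Their Theorem 1 asserts that all errors converge to zero.

Other observers with convergence proofs account for the rotation when choosing the accelerometer bias gain. Wang and Tayebi [4] solve a Riccati equation. Lopez [5] uses gains containing the angular velocity and its derivative. Shanbhag and Chang [6] use either a known bound on the angular speed or a Riccati equation. None of these prescribes a funnel.

It is classical that fast excitation can destabilize an adaptation loop that is not positive real [7], [8], and the local instability used below is an instance of that mechanism. However, a local argument does not say how large the error becomes once the barrier gain acts. Funnels that close are known from asymptotic tracking [9]. To the best of our knowledge, neither the size of the error nor the effect of closing the funnel has been determined for this filter.

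The contributions, under Assumptions 1 and 2 and for solutions whose attitude error stays in its funnel, are as follows.

1. For the funnels of [1] and large angular speed bound $\omega$, the worst ultimate velocity and bias errors have exact order $\omega^5$. In particular, no fixed tuning makes [1, Theorem 1] true on all bounded motions.
2. The unchanged filter equations converge on all bounded motions exactly when the position funnel closes and has infinite area. The area also gives a sharp limit on the rate.
3. A modified bias law converges exponentially with any closing funnel. It needs no extra state and no gain depending on the angular velocity.

Section II states the filter and its error dynamics. Section III treats funnels of positive steady-state width, and Section IV treats closing funnels. Section V evaluates the results for the tuning of [1], and Section VI concludes.

## II. Navigation Framework

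### A. Preliminaries

The Euclidean and maximum norms are $|\cdot|$ and $|\cdot|_\infty$. We write $[x]_\times y=x\times y$, and $\mathrm{vex}$ is the inverse of $[\cdot]_\times$. Derivatives of norms and maxima are Dini derivatives.

Unless stated otherwise, $c$ and $C$ are positive constants that depend only on the gains and funnels and may change between lines. The symbol $o(\cdot)$ refers to $t\to\infty$, and the meaning of "large $t$" may depend on the solution.

### B. Dynamics, Measurements, and Filter

The vehicle obeys
$$\dot R=R[\Omega]_\times,\qquad \dot P=V,\qquad \dot V=Ra+g.$$
The measurements are $\Omega_m=\Omega+b_\Omega$, $a_m=a+b_a$ and $y_j=R^\top(p_j-P)$. The biases are constant, and the features $p_j$ are fixed and known. Let $p_c$ be their weighted centroid and $M$ the weighted sum of $(p_j-p_c)(p_j-p_c)^\top$.

A motion is *bounded* if $\Omega,a$ are piecewise continuous and $\Omega,P,V$ are bounded. Let $\mathcal M_\omega$ be the set of bounded motions with $|\Omega|\le\omega$. All motions constructed below are rotations in place, with $V=0$ and $a=-R^\top g$.

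Define
$$\tilde R=R\hat R^\top,\qquad e_R=\tfrac14\mathrm{Tr}(M-M\tilde R),\qquad \tilde b_\Omega=b_\Omega-\hat b_\Omega,$$
$$e=\tilde R^\top(P-p_c)-(\hat P-p_c),\qquad v=\tilde R^\top V-\hat V,\qquad b=\hat b_a-b_a.$$
In [1], the last three are written $\tilde R^\top\tilde P_\varepsilon$, $\tilde R^\top\tilde V$ and $\tilde b_a$. The quantities $e_R$, $e$ and $\Upsilon=\frac12\mathrm{vex}(M\tilde R-\tilde R^\top M)$ are computable from the measurements.

For $i\in\{R,1,2,3\}$, the funnel is $|e_i|<\rho_i(t)$. The symmetric transformation of [1, Theorem 1] is
$$E_i=\operatorname{artanh}(e_i/\rho_i),\qquad \Delta_i=\rho_i^{-1}\cosh^2E_i,$$
and the radii used there are
$$\rho_i(t)=\bar\delta_i\big((\xi_i^0-\xi_i^\infty)\exp(-\ell_it)+\xi_i^\infty\big),\qquad \xi_i^0\ge\xi_i^\infty>0. \tag{1}$$
Put $E=(E_1,E_2,E_3)^\top$, $\Delta=\mathrm{diag}(\Delta_1,\Delta_2,\Delta_3)$ and $m=1+E_R\Delta_R$. The filter of [1], with arbitrary positive gains, is
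$$\begin{aligned}
\dot{\hat R}&=\hat R[\Omega_m-\hat b_\Omega]_\times-[w_\Omega]_\times\hat R, & w_\Omega&=-k_wm\Upsilon,\\
\dot{\hat P}&=\hat V-w_\Omega\times\hat P-w_V, & w_V&=(p_c-e)\times w_\Omega-\ell_Pe-k_v\Delta E,\\
\dot{\hat V}&=\hat R(a_m-\hat b_a)-w_\Omega\times\hat V-w_a, & w_a&=-g+k_a(\delta[w_\Omega]_\times-\Delta)E,\\
\dot{\hat b}_\Omega&=-\gamma_bm\hat R^\top\Upsilon, & \dot{\hat b}_a&=-\gamma_a\delta\hat R^\top E.
\end{aligned}\tag{2}$$

**Assumption 1.** The features are not collinear, so $\bar M=\mathrm{Tr}(M)I-M$ has least eigenvalue $\underline\lambda>0$. The radius $\rho_R$ has the form (1), with $\rho_R(\infty)<\underline\lambda/2$.

The number $\underline\lambda/2$ is the least value of $e_R$ at a half-turn.

**Assumption 2 (regular position funnel).** The radii $\rho_1,\rho_2,\rho_3$ are positive, nonincreasing and $C^1$. Each $\mu_i=-\dot\rho_i/\rho_i$ has a finite limit. With $\rho=\max(\rho_1,\rho_2,\rho_3)$, we have $\rho_i\ge c_\rho\rho$ for a constant $c_\rho\in(0,1]$.

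This covers (1), as well as exponential and power-law funnels that close at a common rate. Define
$$\rho_\infty=\lim_{t\to\infty}\rho(t),\qquad \mathcal A(t)=\int_0^t\rho.$$
If $\mathcal A(\infty)=\infty$, then every $\mu_i$ tends to zero.

The pair $(\hat R,\hat b_\Omega)$ evolves independently of the other estimates. We call its initial value the *attitude data*. An initial estimate and its solution are *admissible* if the errors start inside the funnels and $E_R$ does not escape in finite time. This is weaker than the hypothesis $E_R,E\in\mathcal L_\infty$ of [1].

### C. Error Dynamics

The attitude loop is handled by a standard Lyapunov argument of the kind used in [1] and [10].

**Lemma 1.** On a bounded motion, $\tilde R-I$, $E_R$, $\tilde b_\Omega$ and $w_\Omega$ decay exponentially along every admissible solution. The admissible estimates form an open set containing the exact estimate. If $\rho_R(0)<\underline\lambda/2$, every estimate inside the funnels is admissible.

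*Proof.* Here constants may depend on the solution and on $M$. If $\tilde R$ has unit quaternion $(x_0,x)$, then $e_R=\frac12x^\top\bar Mx$ and $\Upsilon=x_0\bar Mx-x\times\bar Mx$. Hence
$$2(\underline\lambda-2e_R)e_R\le|\Upsilon|^2\le Ce_R.$$
From (2), $\dot{\tilde R}=-\tilde R[\hat R\tilde b_\Omega-w_\Omega]_\times$. Let $\mathcal L=2e_R+E_R^2+|\tilde b_\Omega|^2/(2\gamma_b)$ and $\mu_R=-\dot\rho_R/\rho_R$. After any time at which $\rho_R<\underline\lambda/2$,
$$\dot{\mathcal L}=-k_wm^2|\Upsilon|^2+2\mu_R(m-1)e_R\le-ce_R+C\mu_R^2e_R.$$
Since $\mu_R^2$ is integrable, $\mathcal L$ is bounded from that time on. Together with continuous dependence on initial data, this proves the statements on admissibility.

It follows that $m$ and $\dot{\hat R}$ are bounded and that $\dot\Upsilon=-\frac12\bar M\hat R\tilde b_\Omega+O(\sqrt{e_R})$. Therefore
$$\tfrac{d}{dt}(\Upsilon^\top\hat R\tilde b_\Omega)\le-\tfrac14\underline\lambda|\tilde b_\Omega|^2+Ce_R.$$
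For small $\epsilon>0$, the function $\mathcal L+\epsilon\Upsilon^\top\hat R\tilde b_\Omega$ is comparable to $e_R+|\tilde b_\Omega|^2$ and decays exponentially for large $t$. ∎

Set
$$\alpha=k_a/k_v,\qquad \gamma=\gamma_a\delta,\qquad z=\hat Rb,\qquad \chi=k_v\Delta E.$$
Differentiating the errors gives
$$\begin{aligned}
\dot e&=v-\ell_Pe-\chi+d_1,\\
\dot v&=z-\alpha\chi+w_\Omega\times(k_a\delta E-v)+d_2,\\
\dot b&=-\gamma\hat R^\top E,
\end{aligned}\tag{3}$$
where
$$d_1=\hat R\tilde b_\Omega\times\tilde R^\top(P-p_c),\qquad d_2=\hat R\tilde b_\Omega\times\tilde R^\top V+(\tilde R^\top-I)g.$$
The signals $w_\Omega,d_1,d_2$ depend only on the motion and the attitude data. They decay exponentially, and they vanish for exact attitude data.

The variable $q=v-\alpha e$ removes $\chi$ from the velocity equation:
$$\dot q=-\alpha q+z+\alpha(\ell_P-\alpha)e+d_3,\qquad d_3=w_\Omega\times(k_a\delta E-v)+d_2-\alpha d_1, \tag{4}$$
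$$\dot E_i=\Delta_i(u_i-\chi_i),\qquad u_i=q_i+(\alpha-\ell_P+\mu_i)e_i+d_{1,i}. \tag{5}$$
Let $\psi$ be the inverse of $x\mapsto k_vx\cosh^2x$, so that $E_i=\psi(\rho_i\chi_i)$. It is odd and increasing. On $[0,\infty)$ it is concave, at most $x/k_v$, and comparable to $\ln(1+x)$. Also $\psi'(0)=1/k_v$.

Finally, define $s$ by $\dot s=-\alpha s+z$ and $s(0)=0$.

**Lemma 2.** On a bounded motion, every admissible solution exists for all $t\ge0$, and $d_3$ decays exponentially. For $t\ge1$ and $0<\theta\le1$,
$$\rho_i(t)|\chi_i(t)-u_i(t)|\le\operatorname*{osc}_{[t-\theta,t]}(\rho_iu_i)+\frac{2\rho_i(t-\theta)^2}{\theta}. \tag{6}$$
Let $\beta>0$ be arbitrary if $\rho_\infty=0$, and a sufficiently large constant otherwise. Then, for large $t$,
$$|s|+|q|+|\chi|\le C(\beta+|b|),\qquad |\dot b|=\gamma|E|\le C\psi\big(\rho(\beta+|b|)\big). \tag{7}$$
If $\rho_\infty>0$, the attitude data are exact, and $|q(0)|,|E(0)|\le1$, then (7) holds for all $t\ge0$, whatever the rotation.

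*Proof.* By (5), $|E_i|$ can increase only when $|\chi_i|\le|u_i|$. Put $H(t)=2+\max_{[0,t]}|q|$. With constants depending on the solution, we get $|E|\le C\ln H$ and $|b|\le C(1+t)\ln H$. Since $q^\top(w_\Omega\times q)=0$, equation (4) gives $H\le C(1+t)\ln H$. Thus the solution is global and grows at most polynomially, so $d_3$ decays exponentially. It follows from (4) that
$$\limsup_{t\to\infty}(|q-s|+|u-s|)\le C\rho_\infty. \tag{8}$$

For (6), note that
$$\rho_i^2\tfrac{d}{dt}\tanh E_i=\rho_iu_i-\psi^{-1}(E_i).$$
Suppose $\psi^{-1}(E_i(t))$ exceeds $\max_{[t-\theta,t]}\rho_iu_i$ by $h>0$. Since $E_i$ decreases whenever there is such an excess, the excess is at least $h$ on the whole interval. Then $\tanh E_i$ falls by at least $h\theta/\rho_i(t-\theta)^2$, which cannot exceed 2. The opposite sign is symmetric. Taking $\theta=1$ gives
$$|\chi_i(t)|\le C\Big(\max_{[t-1,t]}|u_i|+\rho(t)\Big). \tag{9}$$

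Let
$$N(t)=\max_{t'\le t}\ \exp(-\alpha(t-t')/2)\,(\beta+|b(t')|).$$
Then $|s|\le2N/\alpha$. By (8) and (9), eventually $|q|+|\chi|\le CN$. With the stated choice of $\beta$, eventually
$$|\dot b|\le C\psi(\rho N)\le\alpha N/4.$$
Where the gap $N-\beta-|b|$ is positive, $\dot N=-\alpha N/2$, so the gap decreases at rate at least $\alpha\beta/4$. It therefore reaches zero and stays there, which proves (7).

Under the last hypotheses of the lemma, these bounds hold from $t=0$, where the gap is zero. For $t\le1$, use the first sentence of this proof in place of (9). ∎

The following observation will be used for statements about almost every estimate.

**Lemma 3.** Fix a bounded motion and a Borel set of admissible estimates. Suppose that, for each choice of attitude data, its slice is a countable union of Borel sets $\mathcal N_k$. Suppose also that the values of $(e,v,b)$ at time $k$ arising from $\mathcal N_k$ meet every translate of some nonzero linear subspace at most once. Then the set has measure zero.

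*Proof.* Those values form a null set by Fubini's theorem. The flow from time $0$ to time $k$ is a diffeomorphism onto its image, so each $\mathcal N_k$ is null. Apply Fubini's theorem again in the attitude data. ∎

## III. Performance Limit for a Positive Steady-State Width

### A. Energy Balance of the Bias Error

By (3), $\frac{d}{dt}|b|^2=-2\gamma z^\top E$. If $\chi$ were equal to $s$, this would be negative on average. The next lemma bounds the effect of the lag between the two.

**Lemma 4.** Let $\mathcal A(\infty)=\infty$ and $\omega\ge1$. Consider an admissible solution on a motion in $\mathcal M_\omega$, with $\beta$ as in Lemma 2. Fix $0<\tau\le1$ and $T\ge T_0$, where $T_0\ge1$ is a suitable constant. Let $t_0$ be large, let $B=|b(t_0)|\ge\beta$, and suppose $B/2\le|b|\le2B$ on $[t_0-1,t_0+T]$. Then
$$\frac{B^2-|b(t_0+T)|^2}{T}\ge c\,\frac B\omega\,\underline\psi-C\Big(\frac BT+\omega\tau B+\frac{\rho_\infty}{\tau^2}\Big)\overline\psi, \tag{10}$$
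where $\underline\psi=\psi(\rho(t_0)B/\omega)$ and $\overline\psi=\psi(\rho(t_0)B)$.

*Proof.* Time integrals are over $[t_0,t_0+T]$. By (7), on $[t_0-1,t_0+T]$,
$$|s|+|\dot s|\le CB,\qquad |E|\le C\overline\psi,\qquad |\dot z|+|\ddot s|\le\Lambda:=C\omega B.$$
Enlarge the last constant so that $|\dot s|\le\Lambda$. Put $\mathcal E=\omega\tau B+\rho_\infty\tau^{-2}$ and $\psi_i(x)=\psi(\rho_i(t_0)x)$. Write $E_i=\psi_i(s_i+r_i)$, so that $|r_i|\le CB$.

The radii vary by a factor $1+o(1)$ on the window. Hence (6) and (8) give, uniformly in $\theta\in[\tau^2,1]$,
$$|r_i(t)|\le\theta\max_{[t-\theta,t]}|\dot s_i|+C\rho_\infty/\theta+o(B). \tag{11}$$
We estimate the two parts of $\int z^\top E=\int\dot s^\top E+\alpha\int s^\top E$.

*First part.* Fix $i$. Divide the window into consecutive pieces, the piece starting at $t_j$ having length
$$l_j=\max\{\tau,\ |\dot s_i(t_j)|/(2\Lambda)\}\le1.$$
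Truncate the last piece, and note that $\sum l_j\le2T$. On each piece and during the preceding time $\tau$, we have $|\dot s_i|\le3\Lambda l_j$.

If $l_j=\tau$, the integral of $|\dot s_i|\,|E_i-\psi_i(s_i)|$ over the piece is at most $C\Lambda\tau l_j\overline\psi\le Cl_j\mathcal E\overline\psi$.

If $l_j>\tau$, then $s_i$ is monotone on the piece. Taking $\theta=\tau^2/l_j$ in (11) shows that the maximum $\bar r$ of $|r_i|$ there is at most $Cl_j\mathcal E$. After the substitution $x=s_i$, the same integral is at most
$$\int_{-CB}^{CB}\big(\psi_i(x+\bar r)-\psi_i(x-\bar r)\big)dx\le C\bar r\,\overline\psi\le Cl_j\mathcal E\overline\psi.$$
Since $\dot s_i\psi_i(s_i)$ is an exact derivative, summing over the pieces gives
$$\int\dot s^\top E\ge-C(B+T\mathcal E)\overline\psi.$$

*Second part.* Integration by parts gives
$$\frac{TB^2}{4}\le\int|z|^2=[z^\top s]+\int(\alpha z-\dot z)^\top s\le CB^2+C\omega B\int|s|.$$
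Thus $\int|s|\ge6c_0TB/\omega$ for a constant $c_0\in(0,1)$, provided $T\ge T_0$.

By (11) with $\theta=\tau$, we have $|r_i|\le C_1\mathcal E$. If $|s_i|\ge2C_1\mathcal E$, then $s_iE_i\ge|s_i|\psi_i(|s_i|/2)$. Otherwise $|s_iE_i|\le C\mathcal E\overline\psi$. By concavity of $\psi$, in both cases
$$s_iE_i\ge c\,\underline\psi\,(|s_i|-c_0B/\omega)-C\mathcal E\overline\psi.$$
Summing over $i$, integrating, and adding the first part proves (10). ∎

### B. A Manoeuvre That Increases the Bias Error

The manoeuvre combines a spin, which suppresses the dissipative term in (10), with a small and much faster wobble. The wobble drives one component of $e$ back and forth across its funnel.

**Lemma 5.** Let the position radii have the form (1), and consider a solution as in the last sentence of Lemma 2. There are constants $\eta\in(0,1)$ and $B_0$ with the following property. If $B=|b(t_0)|\ge B_0$, the rotation can be continued for a finite time, at least 1, with
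$$|\Omega|\le4(B/\eta^2)^{1/5},$$
so that $|b|^2$ increases by at least 1.

*Proof.* Write $B=\eta^2\lambda^5$ and $f=\eta\lambda^2$. In this proof $o(\cdot)$ refers to $\lambda\to\infty$ with $\eta$ fixed, and $c,C$ do not depend on $\eta$.

*Steering.* The direction of $z$ can be made to follow any piecewise $C^1$ unit vector $n(t)$ starting at its current value. To see this, solve the first two equations of (3) with $z=\varrho n$, $\dot\varrho=-\gamma n^\top E$ and $\varrho(t_0)=B$. Then define the motion by
$$\dot R=\big[n\times(\dot n+\gamma E/\varrho)\big]_\times R.$$
Differentiation shows that $b=\varrho R^\top n$ satisfies $\dot b=-\gamma R^\top E$, as required. The angular speed is at most $|\dot n|+\gamma|E|/\varrho$.

In one unit of time, steer $n$ along a great circle to the curve
$$n=\Big(\sqrt{1-n_3^2}\cos\lambda t,\ \sqrt{1-n_3^2}\sin\lambda t,\ n_3\Big),\qquad n_3=\frac{\cos ft}{\eta\lambda},$$
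and follow this curve for time $\lambda^2$. By (7), throughout the manoeuvre
$$|E|\le C\ln\lambda,\qquad |\varrho-B|\le C\lambda^2\ln\lambda.$$
The angular speed is therefore at most $4\lambda$ for large $\lambda$.

On the curve,
$$(z_1,z_2)=B(\cos\lambda t,\sin\lambda t)+O(\lambda^3),\qquad z_3=f\lambda^2\cos ft+o(\lambda^2).$$
By (4) and (9), after an initial time $C\ln\lambda$,
$$|q|+|\chi|\le C\eta^2\lambda^4,\qquad u_3=\lambda^2(\sin ft+o(1)). \tag{12}$$

*Energy identity.* Define
$$\Theta_i(t,E_i)=\int_0^{E_i}\Big(\frac{\psi^{-1}(x)}{\rho_i}-(\alpha-\ell_P+\mu_i)\rho_i\tanh x\Big)dx.$$
Then $q_i=(u_i-\chi_i)+\partial\Theta_i/\partial E_i$. By (1) and (12), both $\Theta_i$ and $\partial_t\Theta_i$ are $O(\eta^2\lambda^4\ln\lambda)$. Substitute $z_i=\dot q_i+\alpha q_i+O(1)$ and integrate by parts. On any unit interval where (12) holds,
$$-\int z^\top E=\sum_i\int(u_i-\chi_i)\dot E_i+O(\eta^2\lambda^4\ln\lambda). \tag{13}$$
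Each integrand on the right is nonnegative, by (5).

*One wobble period.* Put $x=\tanh E_3$ and $\vartheta=ft$, read modulo $2\pi$. Then
$$\frac{dx}{d\vartheta}=\frac{\sin\vartheta+o(1)-\chi_3/\lambda^2}{\eta\rho_3},$$
and $\chi_3$ has the sign of $x$.

For small $\eta$, $x$ cannot stay positive on $[-\pi,0]$, because it would fall by more than 1. On that interval its derivative is at most $o(1)$ wherever $x>0$, so $x(0)\le o(1)$. With $\vartheta_1=(\eta\rho_3(\infty)/2)^{1/2}$, integration then gives $x(\vartheta_1)\le\frac14+o(1)$.

On $[\vartheta_1,\pi-\vartheta_1]$, as long as $\chi_3\le\frac14\lambda^2\sin\vartheta_1$, we have
$$u_3-\chi_3\ge\tfrac12\lambda^2\sin\vartheta\ge c\sqrt\eta\,\lambda^2.$$
This cannot last through the interval, since $x$ would rise by at least $\cos\vartheta_1/(\eta\rho(0))>2$. Hence $\chi_3$ reaches the stated level. Meanwhile $E_3$ rises from at most $\operatorname{artanh}\frac12$ to at least $c\ln\lambda$. Each period therefore contributes at least $c\sqrt\eta\,\lambda^2\ln\lambda$ to the sum in (13).

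*Total.* There are $f/(2\pi)$ periods per unit time. On each unit interval where (12) holds, $|b|^2$ thus increases by at least
$$(c\eta^{3/2}-C\eta^2)\lambda^4\ln\lambda.$$
Fix $\eta$ so small that the coefficient is positive. The total gain is then at least a positive multiple of $\lambda^6\ln\lambda$. The loss during the initial time is $O(\lambda^5\ln^2\lambda)$. This proves the lemma for large $B_0$. ∎

### C. The Worst Ultimate Error

**Theorem 1.** Consider the filter (2) with any positive gains, under Assumptions 1 and 2 with $\rho_\infty>0$. There are positive constants $c,C,\omega_0$ such that the following hold.

1. For $\omega\ge1$, every admissible solution on every motion in $\mathcal M_\omega$ has $E\in\mathcal L_\infty$ and
$$\limsup_{t\to\infty}(|v|+|b|)\le C\omega^5.$$
2. For $\omega\ge\omega_0$, there is a smooth periodic motion in $\mathcal M_\omega$ on which $\limsup|e|\ge c$ for almost every admissible initial estimate.
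3. Let the position radii have the form (1), and let $\omega\ge\omega_0$. There are arbitrarily small initial errors, each with a motion in $\mathcal M_\omega$, for which
$$\limsup_{t\to\infty}|v|\ge c\omega^5,\qquad \limsup_{t\to\infty}|b|\ge c\omega^5.$$

*Proof.* **Part 1.** If $B\ge\omega^2$, then $B/\omega\ge\sqrt B$. Since $\psi$ is comparable to $\ln(1+x)$, this gives $\underline\psi\ge c\overline\psi$. In Lemma 4 take $T=C_2\omega$ and $\tau=(C_2\omega^2)^{-1}$, with $C_2$ large. The right side of (10) is then at least
$$(cB/\omega-C\omega^4)\overline\psi.$$
This exceeds 1 when $B\ge K\omega^5$, for a large constant $K$. For such $B$, the hypothesis $B/2\le|b|\le2B$ follows from (7), because $T\ln B/B$ is small.

Thus, on a late grid of step $T$, $|b|^2$ decreases by a fixed amount whenever $|b|\ge K\omega^5$. By (7), a step starting below $K\omega^5$ stays below $2K\omega^5$. Hence $\limsup|b|\le4K\omega^5$, and (7) gives the bounds on $v$ and $E$.

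**Part 2.** Let $\mathrm{Rot}_j$ denote rotation about the $j$th coordinate axis. Take
$$R(t)=\mathsf R(\omega t),\qquad \mathsf R(\vartheta)=\mathrm{Rot}_3(\vartheta/3)\,\mathrm{Rot}_1(2\vartheta/3).$$
Then $|\Omega|\le\omega$, and $\mathsf R$ is a trigonometric polynomial of mean zero. Let $\mathsf R_1$ and $\mathsf R_2$ be its first and second primitives of mean zero. With $D=\mathrm{diag}(\rho_i(\infty))$, the matrix
$$F=\begin{bmatrix}-\ell_PI-k_vD^{-2}&I\\-k_aD^{-2}&0\end{bmatrix}$$
is Hurwitz. Let $\Pi$ be the periodic solution of $\dot\Pi=F\Pi+\begin{bmatrix}0\\R\end{bmatrix}$. Solving for each harmonic shows that $\Pi=O(\omega^{-1})$ and that its upper block is $\omega^{-2}\mathsf R_2+O(\omega^{-3})$.

Consider two solutions with the same attitude data, both satisfying $|E|_\infty\le L\le1$. Mark their differences by a check, and put
$$y=\begin{bmatrix}\check e\\\check v\end{bmatrix}-\Pi\check b,\qquad h=\check b/\omega^2,\qquad \epsilon=L^2+\omega^{-1}.$$
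After a time depending only on $\omega$ and the attitude data, the quantities $w_\Omega$, $\hat R-R$ and $\rho_i-\rho_i(\infty)$ are smaller than $\omega^{-3}$. From then on,
$$\check\chi=(k_vD^{-2}+O(\epsilon))\check e,\qquad \check E=(D^{-1}+O(\epsilon))\check e.$$
Substitution in (3) gives
$$\begin{aligned}
\dot y&=Fy+O\big(\epsilon(|y|+|h|)\big),\\
\dot h&=\gamma\omega^{-2}\big(-\mathsf R^\top D^{-1}\mathsf R_2h+O(|y|+\epsilon|h|)\big).
\end{aligned}$$

By integration by parts, the mean $S$ of $-\mathsf R^\top D^{-1}\mathsf R_2$ equals the mean of $\mathsf R_1^\top D^{-1}\mathsf R_1$, which is positive definite. Let $G$ be a periodic primitive of $-\mathsf R^\top D^{-1}\mathsf R_2-S$. The variable $\bar h=(I-\gamma\omega^{-3}G(\omega t))h$ satisfies
$$\dot{\bar h}=\gamma\omega^{-2}\big(S\bar h+O(|y|+\epsilon|\bar h|)\big).$$
Let $|\cdot|_F$ be a Lyapunov norm for $F$. Fix $L$ small and $\omega_0$ large, and consider the cone
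$$|y|_F\le\sqrt\epsilon\,|\bar h|. \tag{14}$$
Inside it, $\frac{d}{dt}|\bar h|\ge c\omega^{-2}|\bar h|$. On its boundary, $|y|_F$ decreases. So the cone is invariant, and a nonzero difference in it grows exponentially, as long as both solutions satisfy $|E|_\infty\le L$.

All solutions are bounded, by Part 1. For large $k$, two solutions with $|E|_\infty\le L$ on $[k,\infty)$ therefore cannot differ at time $k$ by a nonzero vector with $y=0$. By Lemma 3, almost every solution has $|E|_\infty>L$ at arbitrarily late times. Thus $\limsup|e|\ge c_\rho\rho_\infty\tanh L$.

**Part 3.** Use the motion of Part 2 with exact attitude data, and compare with the zero solution. At a late time, choose a very small nonzero error with $y=0$. By continuous dependence, it comes from an arbitrarily small error at time 0. It stays in (14) and grows until $|E|_\infty=L$. At that moment $c\le|e|\le C|h|$, so $|b|\ge c\omega^2\ge B_0$ if $\omega_0$ is large.

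Put $B_*=\eta^2(\omega/4)^5$, and continue the motion by repeating the following rule. If $|b|\le B_*$, apply Lemma 5. Otherwise, hold the attitude fixed for one unit of time.

The angular speed never exceeds $\omega$. By (7), a pause leaves $|b|\ge B_*/2\ge B_0$, so the rule can always be applied. Each manoeuvre increases $|b|^2$ by at least 1, so there are infinitely many pauses. Hence $\limsup|b|\ge B_*$.

For a pause starting at time $t$, (4) and (7) give
$$q(t+1)-\exp(-\alpha)q(t)=\frac{1-\exp(-\alpha)}{\alpha}z(t)+O(\ln|b(t)|).$$
So $|q|\ge cB_*$ at one end of the pause. Since $v=q+\alpha e$ and $e$ is bounded, the bound on $v$ follows. ∎

The solutions in Part 3 have $\tilde R=I$ and $E_R,E\in\mathcal L_\infty$, so they satisfy the hypotheses of [1, Theorem 1]. The proof in [1] imposes further inequalities on the gains. Theorem 1 above applies to every fixed choice of gains, including those satisfying such inequalities.

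## IV. Filter Performance with a Closing Funnel

### A. The Area of the Funnel Limits Convergence

**Theorem 2.** Consider the filter (2) with any positive gains, under Assumptions 1 and 2 with $\rho_\infty=0$. Fix a motion in $\mathcal M_\omega$, where $\omega\ge0$, and put $\kappa=\gamma_a\delta/k_a$.

1. If $\mathcal A(\infty)<\infty$, then for almost every admissible initial estimate, $b$ converges to a limit $b_\infty\ne0$, and
$$\limsup_{t\to\infty}|v|\ge\frac{|b_\infty|}{\sqrt{\alpha^2+\omega^2}}.$$
2. If $\mathcal A(\infty)=\infty$, then all errors, including $E$, converge to zero for every admissible initial estimate. For almost every such estimate,
$$\frac{c_\rho\,\kappa}{1+\omega^2/\alpha^2}\le\liminf_{t\to\infty}\frac{-\ln|b(t)|}{\mathcal A(t)}\le\limsup_{t\to\infty}\frac{-\ln|b(t)|}{\mathcal A(t)}\le\kappa. \tag{15}$$

For a vehicle at rest and equal radii, both ends of (15) equal $\kappa$.

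*Proof.* **Step 1: convergence when the area is infinite.** In this step, replace $\omega$ by $\max(\omega,1)$ and fix $\beta>0$. By (7), $|\dot b|=o(\beta+|b|)$, so the window hypothesis of Lemma 4 holds at all late times with $|b|\ge\beta$. Concavity gives $\underline\psi\ge\overline\psi/\omega$.

Take $T=C_2\omega^2$ and $\tau=(C_2\omega^3)^{-1}$, with $C_2$ large. By (10), for large $t$ with $|b(t)|\ge\beta$,
$$|b(t+T)|^2\le|b(t)|^2-c_{\beta,\omega}\,\rho(t),\qquad c_{\beta,\omega}>0.$$
Since $\sum_k\rho(t+kT)=\infty$, the values of $|b|$ on this grid eventually fall below $\beta$. One step changes $|b|$ by $o(\beta+|b|)$, so $\limsup|b|\le\beta$. As $\beta$ is arbitrary, $b\to0$. Then (7) gives $q,\chi,E\to0$, and hence $v\to0$.

**Step 2: reduction to the bias error.** From now on, the area may be finite or infinite. We use the filtered regressor of adaptive observer theory [11]:
$$\dot Q=-\alpha Q+\hat R,\qquad Q(0)=0,\qquad \|Q\|\le1/\alpha.$$
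Choose $0<\sigma\le\alpha/8$ so that $d_1$ and $d_3$ are $o(\exp(-\sigma t))$, and put $B(t)=|b|+\exp(-\sigma t)$. We claim that
$$q=Qb+o(B),\qquad \chi=Qb+o(B). \tag{16}$$

From (3), (5) and $\psi(x)\le x/k_v$,
$$|e_i|\le\rho^2|\chi_i|/k_v,\qquad |\dot b|\le\gamma\rho|\chi|/k_v,\qquad \dot\chi_i=\mu_i\chi_i+g_i(u_i-\chi_i),$$
where $g_i\ge k_v/\rho^2$. Let $Z=\max\{2|q-Qb|,\ |\chi-Qb|_\infty\}$ and fix $\epsilon>0$. Wherever $Z\ge\epsilon B$, we have $\chi=O_\epsilon(Z)$, while $e,\dot b,d_1,d_3$ are $o(Z)$.

If $Z=2|q-Qb|$, the derivative of this quantity is at most $-\alpha Z+o(Z)$, by (4). If $Z=|\chi_i-(Qb)_i|$, its derivative is at most $-g_i(\frac12-o(1))Z+O_\epsilon(Z)$. In both cases $\dot Z\le-\alpha Z/2$ for large $t$.

Since $\dot B\ge-\sigma B-o(Z)$, it follows that
$$\tfrac{d}{dt}(Z-\epsilon B)\le-\alpha Z/4\quad\text{wherever }Z\ge\epsilon B.$$
The positive part of $Z-\epsilon B$ is therefore $O(\exp(-\alpha t/4))=o(B)$. This proves (16).

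Consequently $|\dot b|\le\rho(\kappa|b|+o(B))$. The function $W=|b|\exp(\sigma t)$ then satisfies $\dot W\ge\sigma W-o(1+W)$. So either $W\le1$ eventually, or $W\to\infty$. Call the solution *fast* in the first case and *slow* in the second. Along a slow solution, $B\sim|b|$ and
$$|\dot b|\le(\kappa+o(1))\,\rho\,|b|. \tag{17}$$

**Step 3: almost every solution is slow.** Along a fast solution, $b$ decays exponentially and $E\to0$. Take two fast solutions with the same attitude data and with $|E|_\infty\le1$ on $[k,\infty)$. Their differences satisfy $|\check E|\le C|\check e|/\rho$ and $\check e^\top\check\chi\ge k_v|\check e|^2/\rho^2$. With constants now depending also on the motion and the attitude data,
$$\begin{aligned}
\tfrac{d}{dt}|\check e|&\le|\check q|+(C-k_v/\rho^2)|\check e|,\\
\tfrac{d}{dt}|\check q|&\le-\alpha|\check q|+|\check b|+C|\check e|/\rho,\\
|\dot{\check b}|&\le C|\check e|/\rho.
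\end{aligned}$$
Consider the cone
$$|\check q|\le2|\check b|/\alpha,\qquad |\check e|\le3\rho^2|\check b|/k_a.$$
Inside it, $|\dot{\check b}|\le C\rho|\check b|$, so both right sides have derivative $o(|\check b|)$. On the two faces, the left sides have derivatives at most $-(1-o(1))|\check b|$ and $-(1/\alpha-o(1))|\check b|$, respectively. The cone is thus invariant for large $k$.

A nonzero difference with $\check e=\check v=0$ at time $k$ lies in this cone. Since $\rho\to0$, it cannot decay exponentially, which contradicts both solutions being fast. By Lemma 3, the fast solutions form a null set.

**Step 4: conclusions for slow solutions.** For a constant unit vector $n$, put $\zeta=\hat Rn$ and $\varphi=Qn$. Then $\dot\varphi=-\alpha\varphi+\zeta$, $\zeta\perp\dot\zeta$ and $|\dot\zeta|\le\omega+o(1)$. On $[t,t+T]$, with $T$ fixed,
$$T=[\zeta^\top\varphi]+\int(\alpha\zeta-\dot\zeta)^\top\varphi\le\frac2\alpha+\big(\sqrt{\alpha^2+\omega^2}+o(1)\big)\int|\varphi|. \tag{18}$$

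If the area is finite, (17) shows that $b\to b_\infty\ne0$. By (16), $v=Qb_\infty+o(1)$. Apply (18) with $n=b_\infty/|b_\infty|$ and let $T\to\infty$. This proves Part 1.

If the area is infinite, (17) gives the right inequality in (15). For the left inequality, take $n=b(t)/|b(t)|$ and $D=\mathrm{diag}(\rho_i(t))$. On $[t,t+T]$, both $b$ and the radii have relative variation $o(1)$. From (16) and $\psi'(0)=1/k_v$,
$$\ln\frac{|b(t)|}{|b(t+T)|}=\frac{\gamma}{k_v}\int\zeta^\top D\varphi+o(\rho(t)).$$
By (18) and the Cauchy–Schwarz inequality, for $T\ge2/\alpha$ and large $t$,
$$\int\zeta^\top D\varphi=\tfrac12[\varphi^\top D\varphi]+\alpha\int\varphi^\top D\varphi\ge\rho(t)\Big(\frac{c_\rho\alpha T}{\alpha^2+\omega^2}-C\Big),$$
with $C$ independent of $T$. Sum over consecutive windows, use $\gamma/k_v=\kappa\alpha$, and let $T\to\infty$. ∎

Theorems 1 and 2 together give the following characterization.

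**Corollary 1.** Under Assumptions 1 and 2, with any positive gains, the filter (2) converges on every bounded motion from every admissible initial estimate if and only if
$$\lim_{t\to\infty}\rho(t)=0\qquad\text{and}\qquad\int_0^\infty\rho(t)\,dt=\infty.$$
No regular funnel makes this convergence exponential on all bounded motions.

Thus the exponential funnels of [1] fail in both of their forms. With $\xi_i^\infty>0$, rotation can make the bias error grow. With $\xi_i^\infty=0$ and a common rate, the bias estimate almost always settles at a wrong value.

### B. A Bias Law without the Area Restriction

The factor $\rho$ in (17) arises because the state corrections use $\Delta E$ while the bias law uses $E$. Using $\Delta E$ in both removes it.

**Theorem 3.** In (2), replace the accelerometer bias law by
$$\dot{\hat b}_a=-\gamma_a\delta\,\hat R^\top\Delta E.$$
Let Assumptions 1 and 2 hold with $\rho_\infty=0$, and let the gains be positive. On every bounded motion, every admissible solution stays in the funnels, and all errors converge to zero exponentially.

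*Proof.* Constants may depend on the solution. Lemma 1, (4) and (5) are unchanged. Put $\gamma'=\gamma/k_v$, $b'=b-\gamma'\hat R^\top e$ and $d=|d_1|+|d_2|$. Then
$$\begin{aligned}
\dot q&=-\alpha q-w_\Omega\times q+\hat Rb'+O(|e|+|E|+d),\\
\dot b'&=-\gamma'\hat R^\top q+O(|e|+d),\\
\tfrac{d}{dt}|E|^2&=2\chi^\top(u-\chi)/k_v\le(|u|^2-|\chi|^2)/k_v.
\end{aligned}$$
Hence $|q|^2+|b'|^2+|E|^2$ grows at most exponentially, and the solution is global. For small $\epsilon>0$, this sum is comparable to
$$\mathcal L=\tfrac12|q|^2+\frac{|b'|^2}{2\gamma'}-\epsilon\,q^\top\hat Rb'+\epsilon|E|^2.$$
The coupling terms cancel in the derivative of the first two summands. Since $\dot{\hat R}$ is bounded, the third contributes at most $-\epsilon|b'|^2+C\epsilon|q|(|q|+|b'|)$, apart from the displayed remainders. Finally, $|e|+|E|\le C\rho|\chi|$ and $\rho\to0$. For small $\epsilon$ and large $t$, Young's inequality gives
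$$\dot{\mathcal L}\le-c(|q|^2+|b'|^2+|\chi|^2)+Cd^2\le-c\mathcal L+Cd^2.$$
Since $d$ decays exponentially, so do $\mathcal L$, $e$, $v$ and $b$. ∎

## V. Numerical Illustration

The values below follow from the formulas and are not simulation results. The experiment in [1] uses $k_v=k_a=\ell_P=4$, $\gamma_a=3$ and $\delta=0.15$, so $\alpha=1$ and $\kappa=0.1125$. For zero initial position error, its position radii decrease from 4 to 0.16.

To see the angular speeds involved, linearize (3) at the steady-state radius under a constant spin $\omega$. In the plane of the spin, the characteristic polynomial is
$$(x^2+k_1x+k_2)(x-\mathrm i\omega)+k_3,\qquad (k_1,k_2,k_3)=(160.25,\ 156.25,\ 2.8125).$$
It has an imaginary root only when $|\omega|=\sqrt{k_2}-k_3/(k_1\sqrt{k_2})$, which is just below 12.5. For large $\omega$, one root has real part asymptotic to $k_3/\omega^2>0$. The linearization is therefore unstable at every spin of at least 12.5 rad/s, about two revolutions per second.

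Now take equal radii $\rho(t)=4(1+t)^{-p}$ with $p\ge0$. By Corollary 1, the filter converges on all bounded motions exactly when $0<p\le1$. At rest, for almost every admissible estimate, the bias error is $t^{-0.45+o(1)}$ for $p=1$ and $\exp(-(0.9+o(1))\sqrt t)$ for $p=\frac12$.

## VI. Conclusion

In the filter of [1], guaranteed pose performance does not extend to velocity or accelerometer bias. Under the stated assumptions and with the original funnels, the worst ultimate errors grow exactly as the fifth power of the angular speed bound. Convergence on all bounded motions holds precisely for regular funnels that close and have infinite area, and that area limits the rate. Inserting $\Delta$ in the bias law removes the area restriction.

These results concern the noise-free continuous-time model and an infinite horizon. They do not cover sampling or measurement noise, which will in practice limit how far a funnel can close.
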